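# Border length and the minimax rate for a time-invariant covariate in Poisson regression with connected spatial clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spanning tree methods for spatiotemporal counts assume that the location effects form a few connected clusters. We study how accurately this assumption determines the coefficient of a bounded, time-invariant covariate as the number $N$ of locations grows. Exposures are comparable, and each location has an expected total count of order $S\ge1$. Consider a regular planar mesh of a rectangle with $L$ border locations, a covariate that varies enough along the border, and no minimum gap between clusters. For every fixed number $K\ge2$ of clusters, the minimax error has order $(SL)^{-1/2}$, and it is attained by discarding all interior locations. On the square rook lattice this is $S^{-1/2}N^{-1/4}$, against $S^{-1/2}N^{-1/2}$ for known clusters. For two clusters and a covariate that also varies enough over the whole map, we find the rate for every gap on rectangles, cylinders, tori and the queen lattice. With no minimum gap, it is $S^{-1/2}N^{-1/6}$ on the last two.

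## 1. Introduction

Counts of deaths or cases, recorded by region and year, are often regressed on regional characteristics. A characteristic that does not change over time cannot be separated from an unrestricted region effect. Its coefficient is identified only through an assumption on those effects.

Zhang et al. (2024) assume that the effects are constant on a few clusters, each connected in a neighbourhood graph. This is their Condition (C4), and it is their only restriction on cluster shape. They fit a Poisson regression with one fusion penalty over time and another over an adaptively chosen spanning tree. For fixed $N$ and a growing number $T$ of periods, they obtain a local minimizer with the oracle error $O_P\{(NT)^{-1/2}\}$. Besides design conditions, they require the smallest jump to be of larger order than $\{\log(NT)/(NT)\}^{1/2}$.

Tree-based spatial fusion was developed by Li and Sang (2019). For signals on general graphs, Fan and Guan (2018) gave minimax denoising rates in terms of the number of edges between clusters, and Yu et al. (2021) studied recovery of the partition. Huang and Sang (2025) proved posterior consistency for contiguous clusters with regular boundaries. Connectivity alone limits neither the length nor the regularity of cluster boundaries.

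The covariate effect is the subject of the literature on spatial confounding (Paciorek, 2010). Datta and Stein (2025) related its estimability to the smoothness of Gaussian fields. Huang (2026) gave minimax rates under spectral conditions. Tang et al. (2026) showed that neighbourhood structure matters for identification when the confounder is a random process. Without a graph, oracle rates for separated latent groups are known (Bonhomme and Manresa, 2015; Dzemski and Okui, 2020). Without separation, the minimax rate for a mixing distribution with $K$ atoms is $N^{-1/(4K-2)}$ (Heinrich and Kahn, 2018; Wu and Yang, 2020).

These results do not say how much information connectivity itself provides. We answer this for a time-invariant covariate that varies enough, under comparable exposures. On a regular mesh of a rectangle with weakly separated clusters, the effective number of locations is the length of the border, whatever the fixed number $K\ge2$ of clusters.

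The upper bound comes from planarity. Connected clusters divide the border into a bounded number of arcs, which leaves a one-dimensional change point problem. The main work is the matching lower bound. We construct two random, interlocking, connected clusters whose labels imitate any prescribed covariate throughout the interior. We then bound the distance between the resulting dependent Poisson mixtures. It follows that, on such meshes with $L=o(N)$, no estimator keeps the oracle rate unless the cluster gap is at least of order $S^{-1/2}$.

Section 2 gives the model and two estimators. Section 3 states the bounds, Section 4 applies them to lattices, and Section 5 discusses what remains open. The proofs are in the Appendix.

## 2. Methodology

### 2.1. Statistical model

Let $\mathcal G$ be a connected graph on a set $\mathcal V$ of $N$ locations. We observe independent counts

$$
y_{it}\sim\mathrm{Poisson}(n_{it}\mu_{it}),\qquad \log\mu_{it}=z_i\alpha+\beta_i+\eta_t,\qquad i\in\mathcal V,\ 1\le t\le T, \tag{1}
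$$

where $n_{it}$ and $z_i\in\mathbb R$ are known. This is the clustered-intercept model of Zhang et al. (2024) with a time-invariant covariate. A baseline rate may be absorbed into $n_{it}$.

Fix $K\ge2$ and let $d\in[0,1]$. The space $\Theta$ consists of all $(\alpha,\beta,\eta)$ with entries in $[-1,1]$ and $\eta_1=0$ such that

- $\beta$ takes at most $K$ distinct values, any two of which differ by at least $d$;
- each level set of $\beta$ induces a connected subgraph of $\mathcal G$.

For a fixed $\varepsilon\in(0,1/4]$, the minimax error is

$$
\mathcal R=\inf\Big\{r>0:\ \inf_{\hat\alpha}\sup_\Theta P(|\hat\alpha-\alpha|>r)\le\varepsilon\Big\},
$$

where estimators may be randomized. Put

$$
n=\min_{i,t}n_{it},\qquad S=nT,\qquad \rho=\min(1,d\sqrt S).
$$

Thus $\rho$ measures the cluster gap against the noise at one location.

### 2.2. Two estimators

Keep each event counted by $y_{it}$ with probability $n/n_{it}$, and sum over $t$. This gives independent counts

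$$
Y_i\sim\mathrm{Poisson}\{\lambda_i(\alpha,b)\},\qquad \lambda_i(\alpha,b)=Se^{\alpha z_i+b_i},
$$

where $b_i=\beta_i+\log(T^{-1}\sum_te^{\eta_t})\in[-2,2]$. The vector $b$ has the same level sets and gaps as $\beta$.

**The border estimator.** Let $\mathcal W$ be a cycle, with its vertices numbered in order. Define

$$
\|v\|_*=\max_{l\le|\mathcal W|}\max\Big\{\Big|\sum_{j\le l}v_j\Big|,\ \Big|\sum_{j\le l}z_jv_j\Big|\Big\}.
$$

Minimize $\|Y-\lambda(a,b')\|_*$ over $|a|\le1$ and all $b'\in[-2,2]^{\mathcal W}$ with at most $2K-1$ constant runs. The estimate is the minimizing $a$. Fitting by partial sums of residuals is a familiar device; see Davies and Kovac (2001).

**The moment estimator.** This estimator ignores the graph and uses two constants, $\gamma$ and $C_1$, fixed below. First obtain a pilot $(\tilde\alpha,\tilde b)$ by minimizing $\sum_i\{\sqrt{Y_i}-\sqrt{\lambda_i(a,b')}\}^2$ over $|a|\le1$ and all $b'\in[-2,2]^N$ with at most $K$ values.

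Divide $[-1,1]$ into $\lceil4/\gamma\rceil$ equal intervals $I$, and put

$$
\hat\varphi_{a,I}(\omega)=\frac1N\sum_{i:z_i\in I}\big(1+\mathrm i\,\omega S^{-1/2}e^{-az_i}\big)^{Y_i}.
$$

Write $\widehat\nu(\omega)=\int e^{\mathrm i\omega x}\nu(dx)$, and let $\|\cdot\|$ be the norm of $L^2[-1,1]$. Minimize $\max_I\|\hat\varphi_{a,I}-\widehat{\nu'_I}\|$ over

- $a\in[-1,1]$ with $|a-\tilde\alpha|\le C_1S^{-1/2}$;
- nonempty $d$-separated sets $B'\subset[-2,2]$ of at most $K$ points;
- nonnegative measures $\nu'_I$ of mass at most one on $X'=\{\sqrt Se^{b'}:b'\in B'\}$.

The estimate is again the minimizing $a$.

## 3. Theoretical properties

We use the following conditions.

**(A1)** $|z_i|\le1$, $S\ge1$, and $n_{it}\le c_0n$ for all $i,t$.

**(A2)** The covariate is *spread on* a given set $\mathcal W\subset\mathcal V$. That is, for every set $F$ of at most $2K^2$ real numbers, at least $\gamma|\mathcal W|$ locations $i\in\mathcal W$ satisfy $\operatorname{dist}(z_i,F)\ge\gamma$.

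**(A3)** Let $\Omega$ be the rectangle $[0,a_1]\times[0,a_2]$, the cylinder obtained by gluing its left and right sides, or the torus obtained by gluing both pairs of sides. The graph $\mathcal G$ consists of the vertices and edges of an edge-to-edge tiling of $\Omega$ by convex polygons. The polygons have diameter at most $1$ and angles at most $\pi-h$, and the vertices are at least $h$ apart, where $0<h\le1$. Also $\min(a_1,a_2)\ge a_0$, a sufficiently large constant depending only on $h$.

Under (A3), $L$ is the number of locations on the border of $\Omega$, so $L=0$ on the torus. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $K,\varepsilon,c_0,\gamma,h$.

Condition (A2) keeps the covariate away from differences of two cluster patterns. It is needed only for the upper bounds. For independent draws from a continuous distribution, the Glivenko–Cantelli theorem shows that it holds for some $\gamma>0$ with probability tending to one as $|\mathcal W|\to\infty$.

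Condition (A3) covers the rook lattice, in which each interior location has four neighbours. It also covers triangulations whose triangles have comparable sizes and angles bounded away from zero.

Our main result is the following lower bound.

**Theorem 1.** *Under (A1) and (A3), for every $K\ge2$, every $d\in[0,1]$ and every covariate $z$,*

$$
\mathcal R\ge c\,\{S(L+N^{1/3}+N\rho^4)\}^{-1/2}. \tag{2}
$$

*This holds even if $\eta$ is fixed and known. There is also a constant $M=M(h)$ such that, if $z$ vanishes within distance $M$ of the border, then (2) holds with $L$ replaced by $0$.*

The queen lattice joins each location to its diagonal neighbours as well. Its edges cross, and the border term disappears.

**Theorem 2.** *Under (A1), on the $m_1\times m_2$ queen lattice with $m_1,m_2\ge6$, the bound (2) holds with $L$ replaced by $0$.*

**Remark 1.** Both bounds extend to covariates that vary slowly in time. Suppose (1) has $z_{it}\in[-1,1]$ in place of $z_i$. Let $z_i$ be its time average and let $s_z^2=(NT)^{-1}\sum_{i,t}(z_{it}-z_i)^2$. Then the bounds hold after adding $Ns_z^2$ to the sum in (2). For $s_z\asymp1$ this gives only the oracle rate.

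The next two theorems provide the upper bounds.

**Theorem 3.** *Let $\mathcal G$ be any plane graph, and let $\mathcal W$ be a cycle that bounds a face. Under (A1), and (A2) on $\mathcal W$, the border estimator satisfies*

$$
\sup_\Theta E(\hat\alpha-\alpha)^2\le \frac{C}{S|\mathcal W|}.
$$

**Theorem 4.** *On any graph, under (A1), and (A2) on $\mathcal V$, the moment estimator with a sufficiently large constant $C_1$ gives*

$$
\mathcal R\le C\,\{S(N^{1/(2K-1)}+N\rho^{4K-4})\}^{-1/2}.
$$

Theorem 4 makes no use of connectivity. It adapts the moment comparisons of Heinrich and Kahn (2018) and Wu and Yang (2020), and serves here to show when the lower bounds are sharp.

Each border cycle in (A3) bounds a face of a plane drawing and has at least $cL$ vertices. Taking the better of the two estimators therefore gives the following.

**Corollary 1.** *Assume (A1).*

*(a) Let $K\ge2$. Let (A3) hold on a rectangle, and let (A2) hold on its border. If $N\rho^4\le L$, and in particular if $d=0$, then*

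$$
\mathcal R\asymp(SL)^{-1/2}.
$$

*(b) Let $K=2$. Let (A3) hold, and let (A2) hold on $\mathcal V$ and on a border cycle if there is one. Then, for every $d\in[0,1]$,*

$$
\mathcal R\asymp\{S(L+N^{1/3}+N\rho^4)\}^{-1/2}.
$$

*On the lattices of Theorem 2, with (A2) on $\mathcal V$, this holds with $L$ replaced by $0$.*

*(c) Let $K\ge2$, and let (A2) hold on $\mathcal V$. Let $N\to\infty$ along the lattices of Theorem 2, or along meshes satisfying (A3) with $L=o(N)$. Then $\mathcal R=O\{(SN)^{-1/2}\}$ if and only if $\liminf Sd^2>0$.*

**Remark 2.** With a known partition, the rate is $(SN)^{-1/2}$. To attain it, list all locations cluster by cluster and apply the border estimator to that list.

For exposures of constant order, $S\asymp T$. Part (c) then shows that the oracle rate requires a gap of order at least $T^{-1/2}$, however large $N$ is. The signal condition of Zhang et al. (2024), which weakens as $N$ grows, therefore cannot be carried over to growing $N$ by any choice of tree or penalty. Their theorems keep $N$ fixed and are not contradicted.

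## 4. Examples

Take a large square array of $N$ locations. Assume (A1), let $d=0$, and draw the $z_i$ independently and uniformly from $[-1,1]$. With probability tending to one over the covariate, the results above give these exact orders.

| Setting | Clusters | Order of $\sqrt S\,\mathcal R$ |
|---|---|---|
| Partition known | any fixed $K$ | $N^{-1/2}$ |
| Rook lattice | any fixed $K\ge2$ | $N^{-1/4}$ |
| One diagonal added in each square | any fixed $K\ge2$ | $N^{-1/4}$ |
| Both diagonals added (queen lattice) | $K=2$ | $N^{-1/6}$ |
| Rook lattice wrapped into a torus | $K=2$ | $N^{-1/6}$ |
| Rook lattice, covariate set to zero within distance $M$ of the border | $K=2$ | $N^{-1/6}$ |

In the second and third rows, the rate is unchanged for all gaps $d\le S^{-1/2}N^{-1/8}$. Over that range, the interior improves the worst-case error of the border estimator by at most a constant factor, although it contains all but $O(\sqrt N)$ of the locations.

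## 5. Conclusion and discussions

For a time-invariant covariate and two clusters, connectivity on a regular mesh adds one term to the effective number of locations, namely the length of the border. On a rectangle with weak separation, that term determines the rate for every fixed $K\ge2$.

For $K\ge3$, our bounds do not match in general on cylinders, tori and queen lattices, or on rectangles when $(L/N)^{1/4}\ll\rho\ll1$. These cases remain open. The least favourable clusters are long and thin, as connectivity permits, so a restriction on their perimeter could give faster rates. We have not studied the computational cost of the estimators.

## Appendix A. Lemmas

For random labelings $u^+,u^-\in\{-1,1\}^N$ and $\kappa\in(0,1]$, put

$$
A=\frac{u^++u^-}2,\qquad D=\frac{u^+-u^-}2-\kappa z,
$$

so that $A\pm D=u^\pm\mp\kappa z$. We consider four properties, involving an integer $m$ and an exceptional set $\mathcal B\subset\mathcal V$.

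**(P1)** There are independent random variables, called seeds, and nonempty deterministic sets $\Gamma_i$ of seeds such that $(u_i^+,u_i^-)$ is a function of the seeds in $\Gamma_i$. For each $i$, at most $m$ locations $j$ have $\Gamma_i\cap\Gamma_j\neq\emptyset$.

**(P2)** $P(u_i^+\ne u_i^-)\le m\kappa$ for all $i$.

**(P3)** For $i\notin\mathcal B$, we have $ED_i=0$ and $E(D_iA_j)=0$ for all $j$.

**(P4)** Both level sets of $u^+$ and both level sets of $u^-$ are connected.

Lemma 1 shows that such labelings hide the sign of $\alpha$. Lemmas 2 and 3 construct them.

### A.1. Lemma 1

The proof combines the interpolation of Slepian (1962) with the nested neighbourhoods of Stein's method (Chen and Shao, 2004). Röllin (2013) uses a related combination.

**Lemma 1.** *Assume (A1) and (P1)–(P3). Let $S_1=ec_0S$, and let $\delta>0$ satisfy $\sigma=\delta\sqrt S\le1$. Let $P_\pm$ be the law of counts that, given the seeds, are independent Poisson with means $S_1e^{\delta(A_i\pm D_i)}$. Then*

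$$
\mathrm{TV}(P_+,P_-)\le C\kappa\big(\sigma^3\sqrt N+\sigma\sqrt{|\mathcal B|}\big),
$$

*where $C$ depends only on $m$ and $c_0$.*

**Proof.** *Step 1: Interpolation.* Pair each seed with an independent copy, and regard the pair as one seed. Let $D'$ be $D$ computed from the copies. For $\vartheta\in[0,\pi]$, put

$$
\xi=A+D\cos\vartheta+D'\sin\vartheta,\qquad \zeta=\partial_\vartheta\xi=-D\sin\vartheta+D'\cos\vartheta.
$$

Then $|\xi_i|\le5$, and $E|\zeta_i|\le C\kappa$ by (P2). For $i\notin\mathcal B$ and every $j$, (P3) gives

$$
E\zeta_i=0,\qquad E(\zeta_i\xi_j)=\sin\vartheta\cos\vartheta\,\{E(D_i'D_j')-E(D_iD_j)\}=0. \tag{3}
$$

Let $p(\cdot;\theta)$ be the Poisson mass function with mean $S_1e^\theta$. The mixture $E\prod_jp(y_j;\delta\xi_j)$ equals $P_+$ at $\vartheta=0$ and $P_-$ at $\vartheta=\pi$. Its derivative in $\vartheta$ is $\sum_iq_i(y)$, where

$$
q_i(y)=\delta\,E\Big[\zeta_i(y_i-S_1e^{\delta\xi_i})\prod_jp(y_j;\delta\xi_j)\Big].
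$$

It suffices to bound $\sum_y|\sum_iq_i(y)|$ uniformly in $\vartheta$.

*Step 2: Independent blocks.* Write $i\sim j$ when $\Gamma_i$ meets $\Gamma_j$. Greedy colouring splits $\mathcal V$ into at most $m^4$ classes, within each of which all $\sim$-distances are at least five. Fix one class $\mathcal I$.

For $i\in\mathcal I$, let $\Lambda_i=\bigcup_{j\sim i}\Gamma_j$, and let $Q_i$ be the $\sim$-ball of radius two around $i$. The sets $\Lambda_i$ are disjoint, as are the sets $Q_i$. The seeds in $\Lambda_i$ affect only locations in $Q_i$.

Condition on all seeds outside $\bigcup_{i\in\mathcal I}\Lambda_i$, and write $\bar E$ for the conditional expectation. The blocks $(\zeta_i,\xi_{Q_i})$ are now independent, and the remaining coordinates of $\xi$ are fixed. Also $\bar E|\zeta_i|\le C\kappa$.

The equations $\bar E\zeta_i=\bar E(\zeta_i\xi_j)=0$ still hold for $i\in\mathcal I\setminus\mathcal B$. If $j\sim i$, the pair $(\zeta_i,\xi_j)$ involves no conditioned seed, so (3) applies. Otherwise $\zeta_i$ is independent of $\xi_j$ and the conditioned seeds jointly.

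Define functions of $y_{Q_i}$ by

$$
\bar p_i=\bar E\prod_{j\in Q_i}p(y_j;\delta\xi_j),\qquad
\bar q_i=\delta\,\bar E\Big[\zeta_i(y_i-S_1e^{\delta\xi_i})\prod_{j\in Q_i}p(y_j;\delta\xi_j)\Big].
$$

If $\bar p$ is the conditional mass function of all the counts, then $q_i=E(\bar p\,\bar q_i/\bar p_i)$. Under $\bar p$, the ratios $\bar q_i/\bar p_i$ are independent and have mean zero. By the Cauchy–Schwarz inequality,

$$
\sum_y\Big|\sum_{i\in\mathcal I}q_i(y)\Big|\le\Big(E\sum_{i\in\mathcal I}\sum_{y_{Q_i}}\frac{\bar q_i^2}{\bar p_i}\Big)^{1/2}. \tag{4}
$$

*Step 3: One block.* Fix $i\in\mathcal I$, and note that $|Q_i|\le m^2$. Put $\bar\xi_j=\bar E\xi_j$, $\lambda_j=S_1e^{\delta\bar\xi_j}$ and $p_*=\prod_{j\in Q_i}p(y_j;\delta\bar\xi_j)$. Jensen's inequality for the logarithm gives

$$
\bar p_i\ge p_*\exp\Big\{-S_1\sum_{j\in Q_i}\big(\bar Ee^{\delta\xi_j}-e^{\delta\bar\xi_j}\big)\Big\}\ge p_*e^{-C\sigma^2}\ge cp_*. \tag{5}
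$$

For $w\in\mathbb C^{Q_i}$, let

$$
\ell(w)=\exp\sum_{j\in Q_i}\big\{y_jw_j/\sqrt S-\lambda_j(e^{w_j/\sqrt S}-1)\big\}.
$$

The Poisson generating function gives

$$
\|\ell(w)\|^2_{L^2(p_*)}=\exp\sum_{j\in Q_i}\lambda_j|e^{w_j/\sqrt S}-1|^2.
$$

This is bounded on $\max_j|w_j|\le11$, uniformly in $S\ge1$. By Cauchy's integral formula, the partial derivatives of $\ell$ of order at most three have bounded $L^2(p_*)$ norm on $\max_j|w_j|\le10$.

Direct substitution gives

$$
\bar q_i/p_*=\sigma\,\bar E\big[\zeta_i\,(\partial_i\ell)\{\sigma(\xi-\bar\xi)\}\big].
$$

Its norm is therefore at most $C\kappa\sigma$.

If $i\notin\mathcal B$, expand $\partial_i\ell$ to first order at zero. The constant and linear terms contribute nothing, because $\bar E\zeta_i=\bar E(\zeta_i\xi_j)=0$. The remainder has norm at most $C\sigma^2$, so $\bar q_i/p_*$ has norm at most $C\kappa\sigma^3$.

Insert these bounds and (5) into (4). Summing over the classes and integrating over $\vartheta$ proves the lemma. ∎

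### A.2. Lemma 2

Random connected sets have served as priors in detection problems (Arias-Castro et al., 2008). Here the complement must also be connected, and each interior label must have a prescribed mean.

**Lemma 2.** *Assume (A3) and $|z_i|\le1$. There are constants $\kappa_0,m,M,C$, depending only on $h$, such that for every $\kappa\le\kappa_0$ some pair $u^\pm$ satisfies (P1)–(P4) with $|\mathcal B|\le CL$. If $z$ vanishes within distance $M$ of the border, one may take $\mathcal B=\emptyset$.*

**Proof.** We identify locations with points of $\Omega$ and use two facts about the mesh.

First, for a connected compact set $F\subset\Omega$, let $V(F)$ consist of the vertices of all closed polygons that meet $F$. This set is connected in $\mathcal G$, because polygons that meet share a vertex. It lies within distance one of $F$.

Second, consecutive edges at an interior vertex form angles of at most $\pi-h$. Each interior vertex therefore has an *upper* neighbour, higher by at least $h\sin(h/2)$, and a *lower* neighbour, lower by at least that amount. Fix one of each. Put $\iota=h\sin(h/2)/400$ and $\kappa_0=\iota$.

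*Step 1: A random phase.* Take a maximal $r$-separated set of centres in $\Omega$. Attach to each centre two $1/r$-Lipschitz bumps with values in $[0,1]$. The narrow bump equals one within distance $r$ and zero beyond $2r$. The wide bump equals one within distance $4r$ and zero beyond $5r$.

List all bumps as $\psi_k$, and let $\phi=\sum_kU_k\psi_k$, where the seeds $U_k$ are independent and uniform on $[0,1)$. A packing bound gives an absolute constant $C_0$ such that $0\le\phi\le C_0$ and $\phi$ is $C_0/r$-Lipschitz. Choose $r$ and $a_0$ so that $C_0/r+1/a_0\le\iota$.

Let $g_2=\lfloor a_2/100\rfloor/a_2\in[1/200,1/100]$. Let $g_1=0$ on the rectangle and $g_1=1/a_1$ otherwise. For $s=(s_1,s_2)$, define

$$
\Phi(s)=g_1s_1+g_2s_2+\phi(s).
$$

This is a real function on the unrolled surface, and it is well defined modulo one on $\Omega$. It is $1/80$-Lipschitz and strictly increasing in $s_2$. A move to the upper neighbour raises it by at least $\iota$, and a move to the lower neighbour lowers it by at least $\iota$.

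Each $\Phi(i)$ is uniform modulo one, since some bump equals one at $i$. Moreover, for all $i,j$,

$$
(\Phi(i),\Phi(j))\overset{\text{law}}=(\Phi(i)+\tfrac12,\Phi(j)+\tfrac12)\pmod 1. \tag{6}
$$

To see this when $\operatorname{dist}(i,j)\le3r$, take a wide bump that equals one at both points and add $1/2$ modulo one to its seed. Otherwise, one narrow bump equals one at $i$ and zero at $j$, and another does the reverse. Shift both of their seeds.

*Step 2: Provisional labels.* Set $v_i^\pm=1$ if

$$
\operatorname{dist}(\Phi(i),\mathbb Z)<(1\pm\kappa z_i)/4,
$$

and set $v_i^\pm=-1$ otherwise. Then

$$
Ev_i^\pm=\pm\kappa z_i,\qquad P(v_i^+\ne v_i^-)\le\kappa.
$$

Adding $1/2$ to the phase sends $(v^+,v^-)$ to $(-v^-,-v^+)$ almost surely. When $A$ and $D$ are computed from $v^\pm$, this fixes $D$ and changes the sign of $A$. By (6), the provisional labels satisfy

$$
ED_i=0,\qquad E(D_iA_j)=0\qquad\text{for all }i,j. \tag{7}
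$$

*Step 3: Two skeletons.* On the unrolled surface, a level set of $\Phi$ is the graph of a continuous function of $s_1$ over any interval on which that level is attained on every vertical line. We define connected compact sets $F_1$ and $F_{-1}$ as follows.

- On the torus, project the curves $\{\Phi=0\}$ and $\{\Phi=1/2\}$ to $\Omega$.
- On the cylinder, project the parts of these two curves with $C_0\le-s_1/a_1\le g_2a_2-1$. Both levels are attained throughout this range.
- On the rectangle, let $F_1$ be the left side together with the curves $\{\Phi=k,\ s_1\le a_1-3\}$ for integers $k\in[C_0,g_2a_2]$. Let $F_{-1}$ be the right side together with the curves $\{\Phi=k,\ s_1\ge3\}$ for $k\in(\mathbb Z+\frac12)\cap[C_0,g_2a_2]$.

In each case, $\operatorname{dist}(F_1,F_{-1})\ge3$. Put $M_0=200(C_0+1)$. At distance more than $M_0$ from the border, the two sets coincide with $\{\Phi\in\mathbb Z\}$ and $\{\Phi\in\mathbb Z+\frac12\}$. On the cylinder and torus, this uses $\Phi(s_1+a_1,s_2)=\Phi(s)+1$, which makes all integer levels project to the same set.

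*Step 4: Connected labels.* Let the *bulk* consist of the locations at distance at least $M_1=M_0+1/\iota+2$ from the border. On the torus, this is all of $\mathcal V$. Carry out the following construction separately for $v=v^+$ and $v=v^-$.

Take a bulk location $i$. Its *target* is the nearest integer to $\Phi(i)$ if $v_i=1$, and the nearest point of $\mathbb Z+\frac12$ if $v_i=-1$. The phase is within $(1+\kappa)/4$ of the target. Follow upper or lower neighbours towards the target, and stop when it is reached or crossed.

This path has at most $1/\iota$ edges, so it stays more than $M_0+1$ from the border. It ends in $V(F_{v_i})$. Each move changes the phase by between $\iota$ and $1/80$, and $\kappa\le\iota$. Hence every vertex after $i$ has phase strictly within $(1-\kappa)/4$ of the target. All vertices on the path therefore have provisional label $v_i$.

For $k=\pm1$, let $H_k$ be the union of $V(F_k)$ and the paths from bulk locations with label $k$. Each $H_k$ is connected. The two sets are disjoint. Indeed, $V(F_1)\cap V(F_{-1})=\emptyset$, and any vertex of $V(F_k)$ more than $M_0+1$ from the border has provisional label $k$.

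Set $u_i=1$ if the graph distance from $i$ to $H_1$ is at most that to $H_{-1}$, and set $u_i=-1$ otherwise. A shortest path from $i$ to $H_{u_i}$ has label $u_i$ throughout. This proves (P4). Also $u=v$ on the bulk.

*Step 5: Locality.* Take $a_0\ge2M_1+4$. Applying the first mesh fact to a segment of bounded length shows that every location is within bounded graph distance of the bulk. Thus $u_i$ depends only on membership in $H_{\pm1}$ within a bounded distance of $i$. That membership is in turn determined by $\phi$ within a bounded distance.

There is consequently a constant $M_2$ such that $u_i^\pm$ depends only on seeds centred within $M_2$ of $i$. The skeletons are the same for both labelings. We may therefore choose $M_2$ so that $u_i^+\ne u_i^-$ requires $v_j^+\ne v_j^-$ for some $j$ within $M_2$ of $i$. Since the vertices are $h$-separated, (P1) and (P2) follow.

Let $\mathcal B$ consist of the locations within $M_1+2M_2$ of the border. The border has length at most $L$, so $|\mathcal B|\le CL$. If $i\notin\mathcal B$, every location sharing a seed with $i$ is in the bulk, where (7) applies. For any other $j$, the variables $D_i$ and $A_j$ are independent. This proves (P3).

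Finally, if $z$ vanishes within $M=M_1+3M_2$ of the border, then $D_i=0$ on $\mathcal B$. In that case (P3) holds at every location. ∎

### A.3. Lemma 3

**Lemma 3.** *On the lattices of Theorem 2, with $|z_i|\le1$, there are absolute constants $\kappa_0,m$ such that for every $\kappa\le\kappa_0$ some pair $u^\pm$ satisfies (P1)–(P4) with $\mathcal B=\emptyset$.*

**Proof.** Divide the rows and the columns into consecutive groups of between 6 and 11. This gives rectangular blocks. In a block $Q$, let $\chi$ be a checkerboard pattern.

A *flip at $j$* changes the sign at $j$, and also at the corner of $Q$ diagonally adjacent to $j$, if there is one. Let $\mathcal F_Q$ consist of $\pm\chi$ and all patterns obtained from them by one flip.

Both level sets of each such pattern are connected within $Q$. To see this, consider the non-corner cells of one checkerboard colour. They are covered by the four-cycles around the interior cells of the other colour. Those interior cells are diagonally connected, and the cycles of diagonal neighbours share an edge. The union of the cycles is therefore 2-connected, and it stays connected after one cell is removed. Each remaining corner is attached to its diagonal neighbour. Each flipped cell has a horizontal or vertical neighbour of its new colour.

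Now take two blocks with a common side. There are three disjoint $2\times2$ squares straddling that side, and each is a clique. Each block has at most one flipped cell on its perimeter. One of the squares thus has no flipped cell, and it joins both colours across the side. Every choice of patterns for the blocks therefore has connected level sets.

The family $\mathcal F_Q$ is closed under negation. It spans $\mathbb R^Q$, as one sees by subtracting its members from $\chi$. There are finitely many block shapes, so we can write

$$
z_Q=\sum_{f\in\mathcal F_Q}c_ff,\qquad c_f\ge0,\qquad \sum_fc_f\le C.
$$

Let $\kappa_0=\min(1,1/C)$. Independently for each block, take $(u^+,u^-)=(f,-f)$ with probability $\kappa c_f$. With the remaining probability, take $u^+=u^-=\pm\chi$ with a fair sign.

Properties (P1), (P2) and (P4) hold, and $ED=0$. In the first case $A=0$ on the block. In the second, $D=-\kappa z$ and $A$ has a fair sign. Together with independence between blocks, this gives (P3). ∎

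## Appendix B. Theorems

### B.1. Proof of Theorems 1 and 2 and Remark 1

Fix $\eta$. The data can be generated from independent Poisson counts with means $S_1e^{\alpha z_i+\beta_i}$, where $S_1=ec_0S$. Assign each event at location $i$ to period $t$ with probability $n_{it}e^{\eta_t}/S_1$, and discard it with the remaining probability. It is enough to prove the bounds for these counts.

Read $L$ as zero in the cases where the statement replaces it by zero. Take any $N_*\ge L+N^{1/3}+N\rho^4$, and put $\alpha_*=c_*(SN_*)^{-1/2}$ for a small constant $c_*$. We construct two priors on $\Theta$, with $\alpha=-\alpha_*$ and $\alpha=\alpha_*$, whose mixtures are within $Cc_*$ in total variation.

If $\rho=1$, take $\beta=0$ under both. The Kullback–Leibler divergence is at most $CSN\alpha_*^2\le Cc_*^2$, and Pinsker's inequality applies.

If $\rho<1$, put

$$
\delta=\max\{d,(SN_*)^{-1/2}\},\qquad \kappa=\alpha_*/\delta\le c_*.
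$$

Then $\sigma=\delta\sqrt S\le1$. Take $u^\pm$ from Lemma 2 or Lemma 3, and use the priors

$$
\alpha=\mp\alpha_*,\qquad \beta=\delta u^\pm.
$$

They are supported on $\Theta$, by (P4) and because $2\delta\ge d$. They give $\alpha z+\beta=\delta(A\pm D)$.

We have $\kappa\sigma=c_*N_*^{-1/2}$ and

$$
N\sigma^4=\max(N\rho^4,\ N/N_*^2)\le N_*.
$$

Lemma 1 therefore bounds the total variation distance by

$$
Cc_*N_*^{-1/2}\big(\sigma^2\sqrt N+\sqrt L\big)\le Cc_*.
$$

Choose $c_*$ so that the distance is at most $1/4$. For any estimator, the sum over the two priors of the probabilities of $|\hat\alpha-\alpha|\ge\alpha_*$ is then at least $3/4$. One of them is at least $3/8>\varepsilon$. Hence $\mathcal R\ge\alpha_*$, and the smallest admissible $N_*$ gives both theorems.

For Remark 1, add $Ns_z^2$ to $N_*$. At each parameter value used above, the laws with covariates $z_{it}$ and $z_i$ have divergence at most $CSNs_z^2\alpha_*^2\le Cc_*^2$. Each mixture therefore moves by at most $Cc_*$ in total variation, and the same conclusion follows. ∎

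### B.2. Proof of Theorem 3

No four vertices $j_1<j_2<j_3<j_4$ of $\mathcal W$ can satisfy $b_{j_1}=b_{j_3}\ne b_{j_2}=b_{j_4}$. Otherwise two disjoint paths would join alternating points of the cycle without entering its face, contrary to the Jordan curve theorem.

A sequence on $K$ symbols with no equal adjacent terms and no subsequence of the form $x,y,x,y$ with $x\neq y$ has length at most $2K-1$ (Davenport and Schinzel, 1965). Thus $b$ has at most $2K-1$ runs on $\mathcal W$, and the true parameter is feasible.

Let $\lambda$ and $\hat\lambda$ be the true and fitted means. Minimality and Doob's inequality give

$$
E\|\hat\lambda-\lambda\|_*^2\le4E\|Y-\lambda\|_*^2\le CS|\mathcal W|. \tag{8}
$$

Suppose $\Delta=\hat\alpha-\alpha\ne0$. Divide $\mathcal W$ into at most $4K-3$ intervals $J$ on which both the true and the fitted intercepts are constant. On each of them, $\log(\hat\lambda_j/\lambda_j)=\Delta(z_j-x_J)$ for some real $x_J$. By the mean value theorem,

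$$
\hat\lambda_j-\lambda_j=w_j\Delta(z_j-x_J),\qquad w_j\ge e^{-3}S.
$$

Let $\bar x_J$ be the projection of $x_J$ onto $[-1,1]$. Then $(z_j-x_J)(z_j-\bar x_J)\ge(z_j-\bar x_J)^2$. Since $4K-3\le2K^2$, Condition (A2) yields

$$
e^{-3}S|\Delta|\gamma^3|\mathcal W|\le\Big|\sum_J\sum_{j\in J}(\hat\lambda_j-\lambda_j)(z_j-\bar x_J)\Big|\le4(4K-3)\|\hat\lambda-\lambda\|_*.
$$

Squaring and applying (8) proves the theorem. ∎

### B.3. Proof of Theorem 4

*Step 1: The pilot.* We have $E(\sqrt{Y_i}-\sqrt{\lambda_i})^2\le E(Y_i-\lambda_i)^2/\lambda_i=1$. The pilot means therefore satisfy $E\sum_i(\tilde\lambda_i^{1/2}-\lambda_i^{1/2})^2\le4N$.

The vector $\tilde b-b$ takes at most $K^2$ values. By (A2), the last sum is at least

$$
cS\sum_i\{(\tilde\alpha-\alpha)z_i+\tilde b_i-b_i\}^2\ge cSN(\tilde\alpha-\alpha)^2.
$$

We can thus choose $C_1$ so that $|\tilde\alpha-\alpha|\le C_1S^{-1/2}$ with probability at least $1-\varepsilon/2$.

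*Step 2: Stochastic error.* Let $\nu_{a,I}$ put mass $1/N$ at $\sqrt Se^{(\alpha-a)z_i+b_i}$ for each $i$ with $z_i\in I$. The identity $Ew^{Y_i}=e^{\lambda_i(w-1)}$ shows that

$$
Z_{a,I}=\hat\varphi_{a,I}-\widehat{\nu_{a,I}}
$$

has mean zero.

Put $q=1+e^2/S$. For $|a|,|\omega|\le1$, each summand in $N\hat\varphi_{a,I}$ has second absolute moment at most $Eq^{Y_i}\le C$. Its derivative in $a$ has second absolute moment at most $CS^{-1}E(Y_i^2q^{Y_i})\le CS$. By independence,

$$
E\|Z_{a,I}\|\le CN^{-1/2},\qquad E\|\partial_aZ_{a,I}\|\le C(S/N)^{1/2}.
$$

Integrate the second bound over the $a\in[-1,1]$ with $|a-\alpha|\le2C_1S^{-1/2}$. By Markov's inequality, with probability at least $1-\varepsilon/2$, we have $\|Z_{a,I}\|\le CN^{-1/2}$ for all such $a$ and all $I$.

Work on the intersection of this event with that of Step 1. The true value $\alpha$, with the measures $\nu_{\alpha,I}$, is feasible. The minimizer therefore satisfies

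$$
\|\widehat{\nu_{\hat\alpha,I}}-\widehat{\nu'_I}\|\le CN^{-1/2}\qquad\text{for all }I. \tag{9}
$$

*Step 3: Separation of the supports.* Suppose $\Delta=\alpha-\hat\alpha\neq0$, and put $\tau=\sqrt S|\Delta|\le2C_1$. Let $B$ be the set of true intercept values. Apply (A2) to

$$
F=\{(b'-b)/\Delta:b\in B,\ b'\in B'\}.
$$

The intervals $I$ have length at most $\gamma/2$. Hence there are an interval $I$ with $\operatorname{dist}(I,F)\ge\gamma/2$ and a value $b_*\in B$ such that at least $cN$ locations have $z_i\in I$ and $b_i=b_*$.

The measure $\nu_{\hat\alpha,I}$ is supported on the intervals

$$
J_b=\{\sqrt Se^{\Delta z+b}:z\in\bar I\},\qquad b\in B,
$$

and it gives mass at least $c$ to $J_*=J_{b_*}$. Each $J_b$ has length at most $C\tau$ and is at distance at least $c\tau$ from $X'$.

Order the components of $\bigcup_bJ_b$ and the points of $X'$ along the line. Whenever two consecutive items are of different types, place a root at the midpoint of the gap between them. There are at most $2K-1$ roots, and all are at distance at least $c\tau$ from $J_*$.

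All but at most one of the roots are at distance at least $c\max(\tau,\rho)$ from $J_*$. This needs an argument only when $\tau$ is below a small constant multiple of $\rho$. In that case, the other intervals $J_b$ are at distance at least $c\rho$ from $J_*$, and the points of $X'$ are at least $c\rho$ apart. If a root is at distance $x$ from $J_*$, both ends of its gap are within $2x$ of $J_*$. For $x$ below a small multiple of $\rho$, those ends must be $J_*$ and the unique nearby point of $X'$. Only one gap has this form.

*Step 4: A separating function.* Fix $x_*\in J_*$ and a constant $C_2\ge2K$ that bounds the length of $J_*$. With $\operatorname{sinc}x=(\sin x)/x$, define

$$
f(x)=\pm\operatorname{sinc}^{2K}\Big(\frac{x-x_*}{C_2}\Big)\prod_{\text{roots }r}\frac{x-r}{1+|r-x_*|}.
$$

Choose the sign so that $f\ge0$ on $\bigcup_bJ_b$ and $f\le0$ on $X'$. Since $\tau$ and $\rho$ are bounded, Step 3 gives $f\ge c\tau\max(\tau,\rho)^{2K-2}$ on $J_*$.

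The function $f$ is entire of exponential type at most one, and $|f(x)|\le C/(1+|x-x_*|)$ on the real line. By the Paley–Wiener theorem, $f(x)=\int_{-1}^1g(\omega)e^{\mathrm i\omega x}d\omega$ with $\|g\|\le C$. By (9),

$$
c\,\tau\max(\tau,\rho)^{2K-2}\le\int f\,d(\nu_{\hat\alpha,I}-\nu'_I)\le CN^{-1/2}.
$$

It follows that $\tau^2N^{1/(2K-1)}\le C$ and $\tau^2N\rho^{4K-4}\le C$. Adding these inequalities proves the theorem. ∎
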